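\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\QP}{\mathrm{QP}}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\im}{im}

\title{\bf On Uniform Determinantal Approximations of the\\ Brascamp-Lieb Constant and Operator Capacity}
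\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Operator capacity and the Brascamp-Lieb constant are the values of geodesically convex programs. We show that these values can be read off, approximately, from one determinant of polynomial size. Let $A_1,\dots,A_m$ be arbitrary complex $n\times n$ matrices, $n\ge2$, and let $G_1,\dots,G_m$ be independent $d\times d$ complex Gaussian matrices with $d\ge n^C$. With probability at least $1-\delta$, the number $|\det\sum_iA_i\otimes G_i|^2$ equals $(d!)^n\capa(A)^d$ up to a factor $(d/\delta)^{n^C}$. The constant $C$ is absolute: nothing depends on the bit length, conditioning or irreducibility of $A$.

Consequently, for rational exponents with common denominator $c$, a negative power of one fixed sum of squared determinants, of total size $\poly(n,c,1/\eps)$, approximates the Brascamp-Lieb constant within a factor $e^{\eps}$ for all data of given dimensions at once. We also obtain a van der Waerden inequality, up to a factor $d^{n^C}$, for the quantum permanent of the $d$-fold blow-up of every doubly stochastic completely positive map, and a uniform polynomial rate in the Franks-Walter duality theorem for the left-right action.
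\end{abstract}

\section{Introduction}

\paragraph{The Brascamp-Lieb Constant.}
The inequalities of H\"older, Young and Loomis-Whitney all belong to the following family \cite{BL76,Lieb90}.

\begin{definition}[Brascamp-Lieb Datum and Constant]
A \emph{datum} $(B,p)$ consists of surjective linear maps $B_j:\R^n\to\R^{n_j}$ and exponents $p_j>0$, for $j\in[m]$. Its \emph{constant} $\BL(B,p)$ is the least number in $(0,\infty]$ such that
\[
\int_{\R^n}\prod_{j}f_j(B_jx)^{p_j}\,dx\le\BL(B,p)\prod_j\Big(\int_{\R^{n_j}}f_j\Big)^{p_j}
\]
for all non-negative integrable $f_j$. The datum is \emph{feasible} if the constant is finite.
\end{definition}

\noindent
Feasibility forces $\sum_jp_jn_j=n$, and we assume this identity throughout. Lieb \cite{Lieb90} showed that it suffices to test Gaussians. Vishnoi and Y\i ld\i z \cite{VY18} proved that the resulting objective is geodesically log-concave. They also gave the geodesically concave formulation
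\begin{equation}\label{eq:F}
2\log\BL(B,p)=\sup_{X\succ0}F_{B,p}(X),\qquad F_{B,p}(X):=\log\det X-\sum_jp_j\log\det(B_jXB_j^\top).
\end{equation}
(They state it for simple data. The general case is recalled in Section~\ref{sec:BL}.) For rational $p$, the optimal value is an algebraic function of $B$ \cite{CD26}. We ask whether the optimization can be removed. Is there a \emph{small} algebraic expression that gives the value accurately for \emph{every} $B$?

\paragraph{Operator Capacity and Determinants.}
Garg \emph{et al.} \cite{GGOW18} showed that, for rational $p$, the Brascamp-Lieb constant reduces to the following quantity of Gurvits \cite{Gur04}. Iterative algorithms for it are given in \cite{GGOW20,AGLOW18}.

\begin{definition}[Capacity, Doubly Stochastic Tuples, Blow-Ups]
For a tuple $A=(A_1,\dots,A_m)$ of complex $n\times n$ matrices, let $T_A(X):=\sum_iA_iXA_i^*$ and
\[
\capa(A):=\inf_{X\succ0}\frac{\det T_A(X)}{\det X}.
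\]
The tuple is \emph{doubly stochastic} if $\sum_iA_iA_i^*=\sum_iA_i^*A_i=I$. For a tuple $W$ of $m$ matrices of a common size, the corresponding \emph{blow-up} of $A$ is $A[W]:=\sum_iA_i\otimes W_i$.
\end{definition}

\noindent
For square $W$, the polynomial $A\mapsto\det A[W]$ is invariant under the left-right action $A\mapsto gAh$ of $\SL_n\times\SL_n$. Such polynomials of small degree decide whether the capacity vanishes.

\begin{theorem}[Vanishing of the Capacity \cite{Gur04,DM17}]\label{thm:DM}
Let $d\ge n-1\ge1$. Then $\capa(A)>0$ if and only if $\det A[W]\ne0$ for some tuple $W$ of $d\times d$ matrices.
\end{theorem}

\paragraph{Quantitative Aspects of Blow-Ups.}
Theorem~\ref{thm:DM} does not say how large the determinant is. Three lines of work bear on that question.

The first concerns the \emph{quantum permanent} $\QP(T_A):=\Ex|\det\sum_ig_iA_i|^2$, where the $g_i$ are independent standard complex Gaussians \cite{Gur04}. It generalizes permanents and mixed discriminants, for which Barvinok \cite{Bar99} analyzed Gaussian determinant estimators. In those cases, doubly stochastic inputs satisfy the van der Waerden inequality $\QP\ge n!/n^n$ \cite{Gur06}. Gurvits and Leake \cite{GL26} prove this bound for doubly stochastic operators that are positive semidefinite for the trace inner product. In general it fails: the skew-symmetric $3\times3$ matrices give a doubly stochastic tuple with $\QP=0$ \cite{Gur04}.

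The second is a duality theorem of Franks and Walter \cite{FW20}. In any representation of a connected reductive group, the least norm in the orbit closure of $v$ equals $\limsup_k|\Pi_kv^{\otimes k}|^{1/k}$, where $\Pi_k$ is the orthogonal projection onto invariant tensors. Their proof applies Laplace's method at a fixed $v$, so its constants depend on $v$.

The third comes from free probability. Mai and Speicher \cite{MS24} proved that, for free semicircular elements $s_i$, the Fuglede-Kadison determinant of $\sum_iA_i\otimes s_i$ is $\capa(A)^{1/2n}e^{-1/2}$. This is the closest earlier result, and it predicts the main term below. It gives no lower bound for finite matrices, where one tiny singular value can destroy the determinant. Least singular values of related Gaussian pencils are bounded in \cite{CGH22,Han26,CKMYZ26}, with the size of the coefficient matrices held fixed.

\paragraph{Our Contribution.}
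We prove a quantitative form of Theorem~\ref{thm:DM} that is uniform in $A$ and polynomial in $n$. A matrix or tuple is called \emph{Gaussian} if its entries are independent standard complex Gaussians, normalized by $\Ex|g|^2=1$. In the three theorems below, $C$ is a sufficiently large absolute constant.

\begin{theorem}[Capacity from One Determinant]\label{thm:main}
Let $n\ge2$, $d\ge n^C$ and $\delta\in(0,1)$. Let $A$ be any tuple of complex $n\times n$ matrices, and let $G$ be a Gaussian tuple of $d\times d$ matrices. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
(\delta/d)^{n^C}\capa(A)^d\le\frac{|\det A[G]|^2}{(d!)^n}\le(d/\delta)^{n^C}\capa(A)^d,
\end{equation}
and, if $A$ is doubly stochastic, the least singular value of $A[G]$ is at least $(\delta/d)^{n^C}$.
\end{theorem}

\noindent
Taking $d$-th roots gives the capacity within a factor $e^\eps$ for some $d\le\poly(n)\,\eps^{-1}\log(2/\eps\delta)$, when $\eps<1$. Because the estimate is uniform, a short list of samples serves all inputs at once. This answers the question above.

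\begin{theorem}[A Determinantal Formulation of the Brascamp-Lieb Constant]\label{thm:BL}
Fix dimensions $n,n_j$ and exponents $p_j=c_j/c$, where $c_j,c$ are positive integers, $\sum_jp_jn_j=n$, and $N:=nc\ge2$.
\begin{enumerate}
\item Let $d\ge N^C$ be a multiple of $c$, let $\delta\in(0,1)$, and let the $G_j$ be independent Gaussian matrices of size $p_jd\times d$. For each $B$, with probability at least $1-\delta$,
\[
\frac{(\delta/d)^{N^C}}{\BL(B,p)^{2d}}\le\Big(\frac ed\Big)^{nd}\left|\det\begin{bmatrix}B_1\otimes G_1\\ \vdots\\ B_m\otimes G_m\end{bmatrix}\right|^2\le\frac{(d/\delta)^{N^C}}{\BL(B,p)^{2d}}.
\]
\item For each $\eps\in(0,1/2)$ there are integers $d\le N^C\eps^{-1}\log(1/\eps)$ and $R\le N^C\log(1/\eps)$, and complex $nd\times nd$ matrices $L_1(B),\dots,L_R(B)$ depending linearly on $B$, such that
\[
e^{-\eps}\,\BL(B,p)\le\Big(\sum_{t\in[R]}|\det L_t(B)|^2\Big)^{-1/2d}\le e^{\eps}\,\BL(B,p)
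\]
for every $B$, feasible or not.
\end{enumerate}
\end{theorem}

\noindent
The sum in the second part is a polynomial in $B$, so it is evaluated without iteration, division or branching. Proposition~\ref{prop:formula} is the analogue for capacity.

Next, let $D_d(X):=\tr(X)I/d$ be the depolarizing map on $d\times d$ matrices, and write $|A|^2:=\sum_i\|A_i\|_F^2$. The van der Waerden bound in dimension $nd$ is $e^{-nd}$ up to a polynomial factor.

\begin{theorem}[Van der Waerden Inequality and Effective Duality]\label{thm:vdW}
Let $n\ge2$ and $d\ge n^C$, and let $A$ be a tuple of complex $n\times n$ matrices.
\begin{enumerate}
\item If $A$ is doubly stochastic, then $d^{-n^C}e^{-nd}\le\QP(T_A\otimes D_d)\le d^{\,n^C}e^{-nd}$.
\item Let $k:=nd$ and $\mu(A):=\inf_{g,h\in\SL_n}|gAh|$. For the left-right action,
\[
d^{-n^C}\mu(A)^{k}\le|\Pi_kA^{\otimes k}|\le\mu(A)^k.
\]
\end{enumerate}
\end{theorem}

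\noindent
We have not optimized $C$, and the $L_t$ are obtained by random sampling. The sizes in Theorem~\ref{thm:BL} are polynomial in $c$ and $1/\eps$, not in their logarithms, so the theorem does not give the algorithm sought in \cite{VY18}. For formulas of this kind, dependence on the denominators is unavoidable. Multiplying $B_j$ by $t>0$ multiplies the constant by $t^{-p_jn_j}$. So if $P$ is a polynomial, $P^{-1/2d}$ is within a bounded factor of $\BL(\cdot,p)$, and some datum is feasible, then every $2dp_jn_j$ is an integer.

\section{Doubly Stochastic Tuples, Geodesic Convexity, and Gaussian Moments}

\paragraph{Notation.}
Throughout, $n\ge2$. Constants in $O(\cdot)$ are absolute, and $\poly(n)$ means $n^{O(1)}$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $|\cdot|$ for the Euclidean norm of a vector, tensor or tuple. Inner products are linear in the second argument. The partial trace over the second tensor factor is $\tr_2$. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots\ge\sigma_{\min}$. If $M$ has at least as many rows as columns, let $\Delta(M):=\det(M^*M)=\prod_j\sigma_j(M)^2$, and let $\Delta'(M)$ be the same product with the last factor omitted.

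\emph{Mixing} a tuple means replacing $A_i$ by $\sum_ju_{ij}A_j$ for a unitary matrix $u$. This preserves $T_A$ and the law of $A[G]$, and it can make all but $n^2$ of the $A_i$ vanish. Factoring $A[W]$ as a block row times a block column shows that
\begin{equation}\label{eq:norm}
\|A[W]\|\le|W|\qquad\text{if $A$ is doubly stochastic.}
\end{equation}

\paragraph{Geodesic Convexity and Normalization.}
The geodesic between positive definite matrices $X$ and $Y$ is $X\#_tY:=X^{1/2}(X^{-1/2}YX^{-1/2})^tX^{1/2}$, and $\log\det$ is affine along it. The next fact underlies \cite{VY18}. It holds for complex Hermitian matrices as well as real ones.

\begin{theorem}[Geodesic Convexity of Log-Determinants \cite{Ando79,SH15}]\label{thm:ando}
If a linear map $T$ takes positive definite matrices to positive definite matrices, then $t\mapsto\log\det T(X\#_tY)$ is convex.
\end{theorem}

\noindent
The following lemma is standard \cite{KN79,Gur04}.

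\begin{lemma}[Reduction to Doubly Stochastic Tuples]\label{lem:reduce}
For every tuple $A$, we have $\mu(A)^2=n\capa(A)^{1/n}$. Moreover:
\begin{enumerate}
\item If $\capa(A)=0$, then $\det A[W]=0$ for all square $W$. Otherwise there is a doubly stochastic $A'$ such that $|\det A[W]|^2=\capa(A)^d|\det A'[W]|^2$ for all $d$ and all $W$ of size $d\times d$.
\item If $A$ is doubly stochastic, then $\det T_A(X)\ge\det X$ for all $X\succ0$, and $\capa(A)=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|gAh|^2=\tr(gT_A(hh^*)g^*)$. By the AM-GM inequality, its infimum over $g\in\SL_n$ is $n\det T_A(hh^*)^{1/n}$. This gives the formula for $\mu(A)$.

Let $A''$ have least norm in the orbit closure of $A$. Invariance and continuity give $\det A''[W]=\det A[W]$. If $\capa(A)=0$, then $A''=0$. Otherwise, the first-order conditions in $g$ and $h$ show that $\sum_iA_i''A_i''^*$ and $\sum_iA_i''^*A_i''$ are scalar. Taking traces, both equal $\capa(A)^{1/n}I$. Put $A':=\capa(A)^{-1/2n}A''$.

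For the second part, $\log\det T_A(X)-\log\det X$ is geodesically convex by Theorem~\ref{thm:ando}. Its value and its gradient vanish at $I$.
\end{proof}

\paragraph{Moments of Gaussian Blow-Ups.}
We compare a doubly stochastic tuple with the one-element tuple $(I)$. For the negative moment we write an inverse determinant as a Gaussian integral, a standard device (see, e.g., \cite{Fyo02}). Geodesic convexity then bounds the integrand pointwise.

\begin{lemma}[Positive and Negative Moments]\label{lem:moments}
Let $A$ be doubly stochastic, let $d>n$ and $q\le d$, and let $M:=A[G]$ for a Gaussian tuple $G$ of size $d\times q$.
\begin{enumerate}
\item $\Ex\,\Delta(M)\le(2d)^{n^2}(d!)^n$ and $\Ex\,\Delta'(M)\le3nd\,(2d)^{n^2}(d!)^n$.
\item If $q=d-n$, then $\Ex\,\Delta(M)^{-1}\le d^{n^2}(d!)^{-n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $M$ consists of $q$ independent block columns $M_k:=\sum_iA_i\otimes G_ie_k$ of size $nd\times n$. Let $P_k$ project onto the orthogonal complement of the preceding block columns. Then $\Delta(M)=\prod_k\det(M_k^*P_kM_k)$. Unless an earlier factor vanishes, $P_k$ has rank $nt$, where $t:=d-k+1$.

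Condition on the preceding block columns and put $\Theta:=\|P_kM_k\|_F^2/n$. This is a positive semidefinite Hermitian form in the Gaussian vector $(G_ie_k)_i$. Its eigenvalues $\lambda_a$ sum to $t$, since $\Ex M_kM_k^*=I$. They are at most $1$, since $\|M_k\|_F^2\le n\sum_i|G_ie_k|^2$ by Cauchy-Schwarz. Hence the power series
\[
\Ex e^{z\Theta}=\exp\Big(\sum_{j\ge1}\frac{z^j}{j}\sum_a\lambda_a^j\Big)
\]
is dominated coefficientwise by $(1-z)^{-t}$. So $\Ex\Theta^n$ and $\Ex\Theta^{n-1}$ are both at most $t(t+1)\cdots(t+n-1)$. As $\det(M_k^*P_kM_k)\le\Theta^n$, we get
\[
\Ex\,\Delta(M)\le\prod_{t=1}^dt(t+1)\cdots(t+n-1)\le((d+n)!)^n\le(2d)^{n^2}(d!)^n.
\]
Next, $\Delta'(M)$ is at most the sum of $\Delta$ over the $nq$ matrices obtained by deleting one column. For each of them, process the incomplete block column last. Its factor is at most $(n\Theta/(n-1))^{n-1}\le3\Theta^{n-1}$. This proves the first part.

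For the second part, use $\Delta(M)^{-1}=\pi^{-nq}\int e^{-|Mv|^2}dv$, and view $v\in\CC^n\otimes\CC^q$ as an $n\times q$ matrix $V$. The vector $Mv$ consists of $d$ independent Gaussian vectors with covariance $T_A(VV^*)$. By Lemma~\ref{lem:reduce},
\[
\Ex e^{-|Mv|^2}=\det(I+T_A(VV^*))^{-d}=\det T_A(I+VV^*)^{-d}\le\det(I+VV^*)^{-d}.
\]
Equality holds for the tuple $(I)$. Integrating gives $\Ex\,\Delta(M)^{-1}\le\Ex\,\Delta(G_1)^{-n}$. By Gram-Schmidt, $\Delta(G_1)$ is a product of independent Gamma variables of shapes $n+1,\dots,d$. Therefore
\[
\Ex\,\Delta(G_1)^{-n}=\prod_{t=n+1}^d\frac1{(t-1)\cdots(t-n)}\le((d-n)!)^{-n}\le d^{n^2}(d!)^{-n}.\qedhere
\]
\end{proof}

\begin{corollary}[Nearly Square Blow-Ups]\label{cor:rect}
Let $A$ be doubly stochastic with $m\le n^2$, let $d>n$ and $\delta\in(0,1)$, and let $G$ be Gaussian of size $d\times(d-n)$. There is $\eta=(\delta/d)^{O(n^2)}\le1$ such that, with probability at least $1-\delta$,
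\[
\Delta(A[G])\ge\eta\,(d!)^n,\qquad\sigma_{\min}(A[G])\ge\eta,\qquad|G|\le1/\eta.
\]
\end{corollary}

\begin{proof}
Apply Markov's inequality to $\Delta^{-1}$, $\Delta'$ and $|G|^2$, and use $\sigma_{\min}^2=\Delta/\Delta'$.
\end{proof}

\paragraph{Polynomials in Gaussian Variables.}
We end this section with an anti-concentration bound and a bound on the determinant as a polynomial in $A$.

\begin{theorem}[Carbery-Wright Inequality \cite{CW01}, Theorem 8]\label{thm:CW}
There is an absolute constant $C_1$ such that every nonzero real polynomial $g$ of degree at most $k$ in independent real Gaussians satisfies $\Pr[\,|g|\le t\,\Ex|g|\,]\le C_1kt^{1/k}$ for all $t>0$.
\end{theorem}

\begin{corollary}[From One Point to Most Points]\label{cor:CW}
Let $f$ be a complex polynomial of degree at most $k$, where $k\ge1$. Let $\zeta_0$ be any point, and let $\zeta$ be a Gaussian vector. With probability at least $1-\delta$,
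\[
|f(\zeta)|\ge|f(\zeta_0)|\Big(\frac{\delta}{4C_1k(1+|\zeta_0|)}\Big)^k.
\]
\end{corollary}

\begin{proof}
The monomials $\zeta^\alpha/\sqrt{\alpha!}$ are orthonormal. By Cauchy-Schwarz,
\[
|f(\zeta_0)|^2\le\Ex|f|^2\sum_{j\le k}\frac{|\zeta_0|^{2j}}{j!}\le e(1+|\zeta_0|)^{2k}\,\Ex|f|^2.
\]
Apply Theorem~\ref{thm:CW} to $|f|^2$ with $t=(\delta/2C_1k)^{2k}$.
\end{proof}

\begin{lemma}[The Determinant as an Invariant Tensor]\label{lem:tensor}
Let $d>n$, $m\le n^2$ and $k:=nd$. For $W$ of size $d\times d$, let $\phi_W$ be the symmetric tensor with $\det A[W]=\langle\phi_W,A^{\otimes k}\rangle$ for all $A$. Then
\[
|\det A[W]|\le|\phi_W|\,|\Pi_kA^{\otimes k}|\qquad\text{and}\qquad|\Pi_kA^{\otimes k}|^2\le\mu(A)^{2k}=n^k\capa(A)^d.
\]
For Gaussian $G$, we have $\Ex|\phi_G|^2\le d^{\poly(n)}n^{-k}(d!)^n$.
\end{lemma}

\begin{proof}
The first inequality holds because $\phi_W$ is invariant. The second holds because $\Pi_kA^{\otimes k}$ is constant on orbits and has norm at most $|A|^k$.

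Let $u$ be a uniformly random tuple with $|u|=1$. By Schur's lemma, $|\phi_W|^2$ equals $\Ex_u|\det u[W]|^2$ times the dimension of the space of symmetric tensors. That dimension is at most $(k+1)^{mn^2}$. Since $\capa(u)\le n^{-n}$, Lemmas~\ref{lem:reduce} and~\ref{lem:moments} give $\Ex_G|\det u[G]|^2\le n^{-k}(2d)^{n^2}(d!)^n$ for every $u$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

In this section $A$ is doubly stochastic, $m\le n^2$, and $T:=T_A$. By Lemma~\ref{lem:reduce} and mixing, this loses no generality.

Corollary~\ref{cor:rect} controls all but $n^2$ of the singular values of a square blow-up. The remaining ones are the difficulty. For small $d$ they can vanish identically. Nor can we pass to irreducible pieces, because $A$ may be nearly reducible at many different scales. Instead, we show that a typical nearly square blow-up can be \emph{completed} to a square one with large determinant by adding $\poly(n)$ rows and columns. The determinant has degree $\poly(n)$ in the new entries, independently of $d$. So one good completion implies that most completions are good.

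We state the three ingredients, deduce the theorem, and then prove them. The first is a small invertible blow-up with a crude but uniform bound.

\begin{proposition}[A Small Invertible Blow-Up]\label{prop:gadget}
Let $r:=n^2+1$. There is a tuple $W^\circ$ of $r\times r$ matrices with $|W^\circ|\le1$ such that $M_\circ:=A[W^\circ]$ satisfies $\sigma_{\min}(M_\circ)\ge e^{-\poly(n)}$.
\end{proposition}

\noindent
The second matches the kernel of a blow-up with its cokernel in a way that respects all approximate symmetries of $A$. We measure this by a commutator seminorm of the kind used by Connes \cite{Con89}.

\begin{definition}[Energy and Lipschitz Seminorm]
The \emph{energy} of a pair $X=(X_1,X_2)$ of $n\times n$ matrices is $\En(X):=\sum_i\|X_2A_i-A_iX_1\|_F^2$. Let $H_1,H_2$ be two copies of $\CC^n\otimes\CC^d$, and let $\hat X:=(X_1\otimes I)\oplus(X_2\otimes I)$. For an operator $Y$ on $H_1\oplus H_2$, let $\Lip(Y)\in[0,\infty]$ be the infimum of all $\Lambda\ge0$ such that
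\[
\|\hat XY-Y\hat X\|_F\le\Lambda\,\En(X)^{1/2}\qquad\text{for all }X.
\]
Blow-ups are regarded as maps $H_1\to H_2$, extended by zero. So are $n\times n$ matrices, with $d=1$.
\end{definition}

\begin{proposition}[Matching the Kernel with the Cokernel]\label{prop:match}
Let $d>n$ and $\eta\in(0,1]$, and let $W$ have size $d\times d$ with $|W|\le1/\eta$. Suppose that $M:=A[W]$ has $\dim\ker M\le n^2$, and that its nonzero singular values are at least $\eta$. Then there is a partial isometry $E:H_1\to H_2$ with initial space $\ker M$ and final space $(\im M)^\perp$ such that $\Lip(E)\le d^{O(n^2)}\eta^{-2}$.
\end{proposition}

\noindent
The operator $E$ need not be a blow-up of $A$. The third ingredient approximates its blocks by expressions that arise as Schur complements of blow-ups. Write $M_\circ^{-1}=\sum_{a,b\in[r]}K_{ab}\otimes e_ae_b^*$. A \emph{word} of length $\ell$ is a product
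\begin{equation}\label{eq:word}
w=A_{i_0}K_{a_1b_1}A_{i_1}\cdots K_{a_\ell b_\ell}A_{i_\ell},\qquad0\le\ell<n^2.
\end{equation}

\begin{proposition}[Approximation by Words]\label{prop:words}
There is a set of at most $n^2$ words $w_\alpha$ with the following property. Let $\Lambda\ge2$ and $\eps\in(0,1)$, and let $Y\in\CC^{n\times n}$ satisfy $\|Y\|\le1$ and $\Lip(Y)\le\Lambda$. Then $\|Y-\sum_\alpha c_\alpha w_\alpha\|_F\le\eps$ for some coefficients with $|c_\alpha|\le(\Lambda/\eps)^{\poly(n)}$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:moments} and Markov's inequality, with probability at least $1-\delta/2$ both $\Delta(A[G])$ and $\Delta'(A[G])$ are at most $(d/\delta)^{O(n^2)}(d!)^n$. Since $\Delta=\sigma_{\min}^2\Delta'$, it remains to prove that $\Delta(A[G])\ge(\delta/d)^{\poly(n)}(d!)^n$ with probability at least $1-\delta/2$.

\medskip\noindent\emph{Step 1: the corner.}
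Let $s:=n^5r$ and $d_0:=d-s$. For large $C$ we have $d_0>n$. Let $G'$ be the top left $d_0\times(d_0-n)$ corner of $G$. With probability at least $1-\delta/4$, it satisfies the conclusions of Corollary~\ref{cor:rect} with $\eta=(\delta/d)^{O(n^2)}$. Fix such a $G'$.

Append $n$ zero columns to $G'$ to obtain a square tuple $W$, and let $M:=A[W]$. If $J$ indexes the appended columns, then $\ker M=\CC^n\otimes\CC^J$. Take $E$ from Proposition~\ref{prop:match}. The singular values of $M+E$ are the nonzero singular values of $M$, together with $n^2$ ones. Hence
\[
|\det(M+E)|^2\ge\eta\,(d_0!)^n,\qquad\sigma_{\min}(M+E)\ge\eta.
\]

\noindent\emph{Step 2: replacing $E$ by words.}
Write $E=\sum_{a\in[d_0],\,b\in J}Y_{ab}\otimes e_ae_b^*$. Each block satisfies $\|Y_{ab}\|\le1$ and $\Lip(Y_{ab})\le\Lip(E)\le(d/\delta)^{O(n^2)}$. Apply Proposition~\ref{prop:words} to each block with $\eps:=\eta/(2n^2d^2)$. Collecting terms gives
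\begin{equation}\label{eq:Eprime}
E'=\sum_\alpha\sum_{b\in J}w_\alpha\otimes u_{\alpha b}e_b^*,\qquad u_{\alpha b}\in\CC^{d_0},\quad|u_{\alpha b}|\le(d/\delta)^{\poly(n)},
\end{equation}
with $\|E-E'\|\le\eta/(2nd)$. Therefore
\[
|\det(M+E')|\ge\Big(1-\frac1{2nd}\Big)^{nd}|\det(M+E)|\ge\frac12|\det(M+E)|.
\]

\noindent\emph{Step 3: realizing the words.}
We use Higman's linearization trick \cite{Hig40}. The sum \eqref{eq:Eprime} has at most $n^3$ terms $w\otimes ue_b^*$. If $w=A_i$ has length zero, add $ue_b^*$ to $W_i$. This changes only a column in $J$.

If $w$ is as in \eqref{eq:word} with $\ell\ge1$, append $\ell$ diagonal blocks equal to $M_\circ$. Number them $1,\dots,\ell$, and number the original block $0$. Insert
\begin{align*}
-A_{i_0}\otimes ue_{a_1}^*&\quad\text{in position }(0,1),\\
-A_{i_t}\otimes e_{b_t}e_{a_{t+1}}^*&\quad\text{in position }(t,t+1),\text{ for }1\le t<\ell,\\
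A_{i_\ell}\otimes e_{b_\ell}e_b^*&\quad\text{in position }(\ell,0).
\end{align*}
The result is again a blow-up of $A$. Blocks $1,\dots,\ell$ form a block upper bidiagonal matrix with determinant $(\det M_\circ)^\ell$. The $(1,\ell)$ block of its inverse is
\[
M_\circ^{-1}(A_{i_1}\otimes e_{b_1}e_{a_2}^*)M_\circ^{-1}\cdots(A_{i_{\ell-1}}\otimes e_{b_{\ell-1}}e_{a_\ell}^*)M_\circ^{-1}.
\]
Since $(I\otimes e_a^*)M_\circ^{-1}(I\otimes e_{a'})=K_{aa'}$, eliminating these blocks adds exactly $w\otimes ue_b^*$ to block $0$.

Do this for every term, with new blocks each time. Then append uncoupled copies of $M_\circ$ until there are $n^5$ copies in all. We obtain a $d\times d$ tuple $W^\sharp$ whose corner is still $G'$, with $|W^\sharp|\le(d/\delta)^{\poly(n)}$ and
\[
|\det A[W^\sharp]|^2=|\det M_\circ|^{2n^5}\,|\det(M+E')|^2\ge(\delta/d)^{\poly(n)}(d!)^n.
\]
Here we used Proposition~\ref{prop:gadget} and $d_0!\ge d^{-s}d!$.

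\medskip\noindent\emph{Step 4: a random completion.}
Given $G'$, the determinant of $A[G]$ is a polynomial in the remaining entries of $G$, which are independent Gaussians. The entries of $A[G]$ that involve them are covered by $ns$ rows and $n(s+n)$ columns. So the polynomial has degree at most $2ns+n^2=\poly(n)$. Apply Corollary~\ref{cor:CW} with failure probability $\delta/4$, taking $\zeta_0$ from $W^\sharp$. This gives the required bound.
\end{proof}

\paragraph{The Small Invertible Blow-Up.}
The regularity lemma of Ivanyos, Qiao and Subrahmanyam \cite{IQS17} says that the maximal rank of an $r\times r$ blow-up is divisible by $r$. Their proof takes $W$ from a cyclic division algebra. We make this idea quantitative. The next lemma replaces the statement that nonzero elements of the algebra are invertible. We write $\avg{f}$ for the average of $f$ over the unit circle.

\begin{lemma}[A Mahler-Type Inequality with Unitary Coefficients]\label{lem:mahler}
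Let $Z(z)=\sum_{k=0}^{L-1}c_kz^k\Omega_k\not\equiv0$, where $c_k\in\CC$ and the $\Omega_k$ are unitary $h\times h$ matrices. Then
\[
\avg{\log|\det Z|}\ge h\Big(\log\max_{|z|=1}\|Z(z)\|-5L^2\Big).
\]
\end{lemma}

\begin{proof}
The piecewise linear function $\psi(\tau):=\max_k(\log|c_k|+k\tau)$ has fewer than $L$ breakpoints. So it is affine on one of the intervals $[4j,4j+4]$ with $0\le j<L$. Let $\tau$ be the midpoint of that interval and $k_0$ the slope there. Comparing terms at the endpoints gives $|c_k|e^{k\tau}\le e^{-2|k-k_0|}e^{\psi(\tau)}$ for all $k$.

Since $2\sum_{j\ge1}e^{-2j}<1/2$, the term $k_0$ dominates on the circle $|z|=e^\tau$. On that circle,
\[
\sigma_{\min}(Z)\ge\tfrac12e^{\psi(\tau)}\ge\tfrac12\max_k|c_k|\ge\frac1{2L}\max_{|z|=1}\|Z(z)\|.
\]
The polynomial $\det Z$ has degree at most $hL$. By Jensen's formula, the average of $\log|\det Z|$ drops by at most $hL\tau\le4hL^2$ when the radius shrinks from $e^\tau$ to $1$. Finally, $\log2L\le L^2$.
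\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gadget}]
Let $j_0:=n(r-n)=(n-1)r+1$. Apply Corollary~\ref{cor:rect} with $d=r$ and $\delta=1/2$, append zero columns, and rescale. This gives an $r\times r$ tuple $W$ with $|W|\le1$ and $\sigma_{j_0}(A[W])\ge e^{-\poly(n)}$.

Let $\omega$ be a primitive $r$-th root of unity, and let $U,V$ be the clock and shift matrices, with $VU=\omega UV$. The unitaries $U^aV^b$ with $0\le a,b<r$ form an orthogonal basis of $\CC^{r\times r}$. Let $\mathcal R$ be the span of the matrix polynomials $x^ay^bU^aV^b$ with $a,b\ge0$. Comparing coefficients shows that a matrix polynomial $Z$ lies in $\mathcal R$ if and only if
\begin{equation}\label{eq:twist}
Z(\omega x,y)=VZ(x,y)V^{-1}\qquad\text{and}\qquad Z(x,\omega y)=U^{-1}Z(x,y)U.
\end{equation}
Expand $W_i=\sum_{a,b<r}c_{iab}U^aV^b$, and put
\[
W_i(x,y):=\sum_{a,b<r}c_{iab}x^ay^bU^aV^b,\qquad M(x,y):=A[W(x,y)].
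\]
Then $M$ is an $n\times n$ block matrix with blocks in $\mathcal R$. When $|x|=|y|=1$, we have $|W(x,y)|\le1$, so $\|M\|\le1$ by \eqref{eq:norm}.

Every minor of $M$ has degree less than $\kappa:=nr^2$ in each variable. We take all averages and maxima along the curve $(x,y)=(z,z^\kappa)$, $|z|=1$. This substitution keeps the monomials $x^ay^b$ with $a,b<\kappa$ distinct. So Lemma~\ref{lem:mahler} applies, with $L:=\kappa^2$, to scalar polynomials and to elements of $\mathcal R$ of such degrees.

The squared moduli of the $j_0\times j_0$ minors of $M(1,1)$ sum to at least $\sigma_{j_0}(M(1,1))^{2j_0}$, and there are at most $4^{nr}$ of them. So one such minor $f$ has $|f(1,1)|\ge e^{-\poly(n)}$. On the curve, $|f|\le\sigma_{j_0}(M)$ because $\|M\|\le1$. Lemma~\ref{lem:mahler} with $h=1$ gives
\begin{equation}\label{eq:beta}
\avg{\log\sigma_{j_0}(M)}\ge-\beta\qquad\text{for some }\beta=\poly(n).
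\end{equation}

We now run block Gaussian elimination. Let $0\le k<n$. Suppose that, after permuting block rows and block columns, the determinant $\pi_k$ of the leading $k\times k$ block submatrix is a nonzero polynomial; here $\pi_0:=1$. Let $S$ be the Schur complement of that submatrix. The entries of $\pi_kS$ are minors of $M$. The substitutions in \eqref{eq:twist} conjugate all blocks of $M$ by the same unitary. Hence they fix $\pi_k$ and conjugate the blocks of $S$ in the same way. So every block of $\pi_kS$ lies in $\mathcal R$.

Wherever $\pi_k\ne0$, the matrix $M-(0\oplus S)$ has rank $kr<j_0$, so $\|S\|\ge\sigma_{j_0}(M)$. Let $Z$ be the block of $\pi_kS$ with the largest maximum norm. Then $n\max\|Z\|\ge|\pi_k|\,\sigma_{j_0}(M)$ at every point of the curve. By \eqref{eq:beta},
\[
\log\max\|Z\|\ge\avg{\log|\pi_k|}-\beta-\log n.
\]
Take $Z$ as the next pivot, so that $\pi_{k+1}=\pi_k\det(Z/\pi_k)$. Lemma~\ref{lem:mahler} with $h=r$ yields
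\[
\avg{\log|\pi_{k+1}|}=\avg{\log|\det Z|}-(r-1)\avg{\log|\pi_k|}\ge\avg{\log|\pi_k|}-r(\beta+\log n+5L^2).
\]
In particular $\pi_{k+1}\not\equiv0$. After $n$ steps, $\avg{\log|\det M|}\ge-\poly(n)$. At some point of the curve, therefore, $\sigma_{\min}(M)\ge|\det M|\ge e^{-\poly(n)}$. Let $W^\circ$ be the value of $W(x,y)$ at that point.
\end{proof}

\paragraph{Matching the Kernel with the Cokernel.}
Give pairs $X=(X_1,X_2)$ the Frobenius inner product, and define the self-adjoint operator $\mathcal S(X_1,X_2):=(T^*(X_2),T(X_1))$. Since $A$ is doubly stochastic,
\begin{equation}\label{eq:energy}
\En(X)=\|X_1\|_F^2+\|X_2\|_F^2-2\,\mathrm{Re}\tr(X_2^*T(X_1))=\langle X,(I-\mathcal S)X\rangle.
\end{equation}
Using $\En\ge0$ at $(X_1,\pm X_2)$ gives $\|\mathcal S\|\le1$. Formula \eqref{eq:energy} also shows that $\En(X_1^*,X_2^*)=\En(X)$. Hence
\[
\Lip(Y^*)=\Lip(Y),\qquad\Lip(YY')\le\|Y\|\Lip(Y')+\|Y'\|\Lip(Y),\qquad\Lip(A[W])\le|W|,
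\]
where the last two follow from the Leibniz rule and Cauchy-Schwarz. The projections onto $H_1$ and $H_2$ have seminorm zero.

\begin{lemma}[Cutting at a Gap]\label{lem:cut}
Let $Y:H_1\to H_2$ have singular value decomposition $\sum_j\sigma_jy_jx_j^*$. Suppose that no $\sigma_j$ lies in $(a,a+\gamma)$, where $a\ge0$ and $\gamma>0$. Then $E:=\sum_{\sigma_j>a}y_jx_j^*$ satisfies $\Lip(E)\le2\Lip(Y)/\gamma$.
\end{lemma}

\begin{proof}
Let $f$ be the odd piecewise linear function that is $0$ on $[0,a]$ and $1$ on $[a+\gamma,\infty)$. It is $1/\gamma$-Lipschitz, and $f(Y+Y^*)=E+E^*$. In an eigenbasis of $Y+Y^*$, the commutators of $\hat X$ with $Y+Y^*$ and with $f(Y+Y^*)$ have entries $\hat X_{jk}(\lambda_k-\lambda_j)$ and $\hat X_{jk}(f(\lambda_k)-f(\lambda_j))$. So $\Lip(E+E^*)\le2\Lip(Y)/\gamma$. Now multiply on the left by the projection onto $H_2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:match}]
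Let $E_0$ be the partial isometry in the polar decomposition of $M$. Lemma~\ref{lem:cut} gives $\Lip(E_0)\le2\eta^{-2}$. We prove the following claim.

\begin{quote}
If $E_1:H_1\to H_2$ is a non-unitary partial isometry and $\Lip(E_1)\le\Lambda$ with $\Lambda\ge1$, then $E_1$ extends to a partial isometry of larger rank whose seminorm is at most $d^{O(1)}\Lambda$.
\end{quote}

\noindent
At most $n^2$ applications extend $E_0$ to a unitary, and subtracting $E_0$ gives $E$. It is essential here that each step is linear in $\Lambda$.

Let $P:=I-E_1^*E_1$ on $H_1$ and $Q:=I-E_1E_1^*$ on $H_2$. These projections have the same rank $\nu\ge1$, and their seminorms are at most $2\Lambda$. Consider the pairs $u:=(\tr_2P,0)$ and $v:=(0,\tr_2Q)$. For every pair $X$,
\[
\langle u-v,X\rangle=d(\tr X_1-\tr X_2)+\tr\big(E_1^*(\hat XE_1-E_1\hat X)\big).
\]
Also $\tr X_2-\tr X_1=\sum_i\tr\big(A_i^*(X_2A_i-A_iX_1)\big)$. By Cauchy-Schwarz,
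\begin{equation}\label{eq:char}
|\langle u-v,X\rangle|\le\big(d\sqrt n+\sqrt{nd}\,\Lambda\big)\En(X)^{1/2}\le2d\sqrt n\,\Lambda\,\En(X)^{1/2}.
\end{equation}

Let $\ell$ be the least odd integer with $\ell\ge32n^3d^2\Lambda^2$, and take $X:=(\mathcal S^\ell+\mathcal S^{\ell+1})u$. Since $\mathcal S$ exchanges the two components, $\langle v,X\rangle=\langle v,\mathcal S^\ell u\rangle$ and $\langle u,X\rangle=\langle u,\mathcal S^{\ell+1}u\rangle$. The operator $\mathcal S^{\ell+1}$ is positive semidefinite and fixes $(I,0)$, so $\langle u,X\rangle\ge\nu^2/n$. Moreover $|u|\le\nu$, and $x^{2\ell}(1+x)^2(1-x)\le2/\ell$ on $[-1,1]$. So $\En(X)\le2\nu^2/\ell$, and \eqref{eq:char} gives
\begin{equation}\label{eq:overlap}
\langle v,\mathcal S^\ell u\rangle\ge\frac{\nu^2}n-\frac{\nu}{2n}\ge\frac1{2n}.
\end{equation}

The alternating products $A_{i_1}A_{i_2}^*A_{i_3}\cdots A_{i_\ell}$ form a doubly stochastic tuple, whose associated operator on pairs is $\mathcal S^\ell$. Mix this tuple so that it has at most $n^2$ nonzero members $Y_j$. Each satisfies $\|Y_j\|\le1$. By \eqref{eq:energy}, the energy of a pair $X$ for this tuple is $\langle X,(I-\mathcal S^\ell)X\rangle$. This is at most $\ell\,\En(X)$, because $1-x^\ell\le\ell(1-x)$ on $[-1,1]$. Thus $\Lip(Y_j)\le\sqrt\ell$. Furthermore,
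\[
\sum_j\sum_{a,b\in[d]}\|Q(Y_j\otimes e_ae_b^*)P\|_F^2=\sum_j\tr\big((\tr_2Q)\,Y_j(\tr_2P)Y_j^*\big)=\langle v,\mathcal S^\ell u\rangle.
\]
By \eqref{eq:overlap}, some $Y:=Q(Y_j\otimes e_ae_b^*)P$ has $\|Y\|_F^2\ge1/(2n^3d^2)$. It satisfies $\Lip(Y)\le\sqrt\ell+4\Lambda\le d^{O(1)}\Lambda$. Its rank is at most $n$, so $\|Y\|\ge1/(2n^2d)$. Hence some open subinterval of $(0,\|Y\|)$ of length $1/(2n^3d)$ contains no singular value of $Y$.

Lemma~\ref{lem:cut} now gives a nonzero partial isometry from a subspace of $\im P$ onto a subspace of $\im Q$, with seminorm at most $d^{O(1)}\Lambda$. Adding it to $E_1$ proves the claim.
\end{proof}

\paragraph{Approximation by Words.}
Proposition~\ref{prop:words} is a quantitative double commutant theorem. As in von Neumann's proof, we project onto a cyclic subspace. Here the subspace is cut off at a spectral gap.

\begin{proof}[Proof of Proposition~\ref{prop:words}]
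There are at most $e^{\poly(n)}$ words, counted as index sequences, and each has norm at most $e^{\poly(n)}$. Among them, choose a basis $(w_\alpha)$ of their span that has maximal volume. By Cramer's rule, every word is a combination of the $w_\alpha$ with coefficients of modulus at most $1$. So it suffices to approximate $Y$ by a combination of all the words, with coefficients at most $(\Lambda/\eps)^{\poly(n)}$.

Let $n\times n$ matrices act on the first factor of $\CC^n\otimes\CC^n$. Put $\xi:=\sum_ae_a\otimes e_a$, so that $|Y'\xi|=\|Y'\|_F$ for every matrix $Y'$. For operators $Z$ on this space, write
\[
T(Z):=\sum_iA_iZA_i^*,\qquad\Psi(Z):=\sum_{a,b}K_{ab}ZK_{ab}^*,\qquad\Phi:=\Psi\circ T.
\]
Define
\[
Z_1:=\sum_{\ell=0}^{n^2-1}\Phi^\ell(\xi\xi^*),\qquad Z_2:=T(Z_1)=\sum_{\text{words }w}(w\xi)(w\xi)^*.
\]
The map $\Phi$ is the tensor product of a map on $\CC^{n\times n}$, of norm at most $e^{\poly(n)}$, with the identity. By the Cayley-Hamilton theorem, $\Phi^{n^2}$ is a combination of lower powers with coefficients of modulus at most $e^{\poly(n)}$. Apply this to $\xi\xi^*$ and take Hermitian parts. We obtain
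\[
\Psi(Z_2)=\Phi(Z_1)\preceq\rho Z_1\qquad\text{for some }1\le\rho\le e^{\poly(n)}.
\]

Let $\theta:=\eps/(2n^2\Lambda\rho)$. Together, $Z_1$ and $Z_2$ have at most $2n^2$ eigenvalues. So there is $t\in\{1,\theta^2,\dots,\theta^{4n^2}\}$ such that $(\theta^2t,t]$ contains none of them. Let $P$ and $Q$ be the spectral projections of $Z_1$ and $Z_2$ for the eigenvalues above $t$. Since $tP\preceq Z_1$ and $tQ\preceq Z_2$,
\begin{equation}\label{eq:leak}
\tr\big((I-Q)T(P)\big)\le n^2\theta^2,\qquad\tr\big((I-P)\Psi(Q)\big)\le\rho n^2\theta^2<1.
\end{equation}

We claim that $\tr Q\le\tr P$. Otherwise, by counting dimensions, some unit vector $x\in\im Q\otimes\CC^r$ satisfies $(P\otimes I)M_\circ^{-1}x=0$. Then
\[
|M_\circ^{-1}x|^2\le\sum_{a,b}\|(I-P)K_{ab}Q\|_F^2=\tr\big((I-P)\Psi(Q)\big)<1,
\]
which contradicts $\|M_\circ\|\le1$. Using the claim, \eqref{eq:leak} and double stochasticity,
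\[
\sum_i\|QA_i-A_iP\|_F^2=\tr Q-\tr P+2\tr\big((I-Q)T(P)\big)\le2n^2\theta^2.
\]
Write $P=\sum_{a,b}P_{ab}\otimes e_ae_b^*$ and $Q=\sum_{a,b}Q_{ab}\otimes e_ae_b^*$. Apply $\Lip(Y)\le\Lambda$ to each pair $(P_{ab},Q_{ab})$ and sum the squares. This gives $\|QY-YP\|_F\le\sqrt2\,n\theta\Lambda$.

Since $\xi\xi^*\preceq Z_1$, we also have $|(I-P)\xi|\le\theta$. As $(I-Q)YP=(YP-QY)P$, it follows that
\[
|(I-Q)Y\xi|\le\sqrt n\,\|QY-YP\|+|(I-P)\xi|\le2n^2\Lambda\theta\le\eps.
\]
Finally, $QY\xi=Z_2y$ for a vector $y$ with $|y|\le\sqrt n/t$. So $Y':=\sum_w\langle w\xi,y\rangle w$ satisfies $Y'\xi=QY\xi$, and hence $\|Y-Y'\|_F\le\eps$. Its coefficients are at most $e^{\poly(n)}\theta^{-4n^2}\le(\Lambda/\eps)^{\poly(n)}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:BL}}\label{sec:BL}

We first pass from a statement about each tuple to a statement about all tuples at once. Lemma~\ref{lem:reduce} reduces this to the compact set of doubly stochastic tuples, and the singular value bound reduces it to a finite net. We then apply the reduction of Garg \emph{et al.} \cite{GGOW18}, written in a square form.

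\begin{proposition}[One Formula for All Tuples]\label{prop:formula}
Let $m\le n^2$, and let $d$ be as in Theorem~\ref{thm:main}. There are $R\le\poly(n)\log d$ tuples $W^{(t)}$ of $d\times d$ matrices such that every $m$-tuple $A$ of $n\times n$ matrices satisfies
\[
d^{-\poly(n)}\capa(A)^d\le(d!)^{-n}\sum_{t\in[R]}|\det A[W^{(t)}]|^2\le d^{\poly(n)}\capa(A)^d.
\]
Independent Gaussian tuples have this property with probability at least $1/2$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:reduce}, it suffices to consider doubly stochastic $A$. Call $G$ \emph{good for $A$} if $|G|\le2nd$ and the conclusions of Theorem~\ref{thm:main} hold with $\delta=1/4$. This has probability at least $1/2$.

Let $\tau:=(4d)^{-n^C}/(2nd)^2$. If $G$ is good for $A$ and $|A'-A|\le\tau$, then
\[
\|A'[G]-A[G]\|\le\tau|G|\le\frac{\sigma_{\min}(A[G])}{2nd},
\]
and so $|\det A'[G]|\ge\frac12|\det A[G]|$.

The doubly stochastic tuples have a $\tau$-net $\mathcal N$ of size at most $(3\sqrt n/\tau)^{2mn^2}\le d^{\poly(n)}$. Draw $R:=\lceil\log_2(4|\mathcal N|)\rceil$ independent Gaussian tuples. With probability at least $3/4$, every point of $\mathcal N$ has a good sample, and this gives the lower bound for all $A$. With probability at least $3/4$, we have $\sum_t|\phi_{W^{(t)}}|^2\le4R\,\Ex|\phi_G|^2$. Lemma~\ref{lem:tensor} then gives the upper bound for all $A$.
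\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:BL}]
We first check \eqref{eq:F}. Lieb's theorem \cite{Lieb90} states that
\[
-2\log\BL(B,p)=\inf_{Y_j\succ0}\Big(\log\det\sum_jp_jB_j^\top Y_jB_j-\sum_jp_j\log\det Y_j\Big).
\]
For an $h\times h$ matrix $Z\succeq0$, we have $\log\det Z=\inf_{X\succ0}(\tr XZ-\log\det X-h)$. Apply this to the first term and exchange the infima. The same identity evaluates the infimum over each $Y_j$. Since $\sum_jp_jn_j=n$, the result is \eqref{eq:F}.

The supremum in \eqref{eq:F} does not change if $X$ may be complex Hermitian. Indeed, $F_{B,p}(\bar X)=F_{B,p}(X)$, the midpoint $X\#_{1/2}\bar X$ is real, and $F_{B,p}$ is geodesically concave.

Now let $A$ be the tuple of maps $\CC^n\otimes\CC^c\to\bigoplus_j\CC^{n_j}\otimes\CC^{c_j}$ given by $B_j\otimes e_ae_b^*$, with values in the $j$-th summand, for $j\in[m]$, $a\in[c_j]$ and $b\in[c]$. Both spaces have dimension $N$. The tuple has at most $N^2$ members and depends linearly on $B$. For $Z\succ0$ and $X:=\tr_2Z$,
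\[
T_A(Z)=\bigoplus_j(B_jXB_j^\top)\otimes I_{c_j}.
\]
Fischer's inequality and the concavity of $\log\det$ give $\det Z\le\det(X/c)^c$, with equality for $Z=(X/c)\otimes I$. Therefore
\[
\capa(A)=c^N\,\BL(B,p)^{-2c}.
\]
Let $d':=d/c$. A Gaussian $d'\times d'$ blow-up of $A$ is exactly the stacked matrix in the first part of the theorem. By Stirling's formula,
\[
(d'!)^N\capa(A)^{d'}=d^{O(N)}\,(d/e)^{nd}\,\BL(B,p)^{-2d}.
\]
So the first part follows from Theorem~\ref{thm:main}, after enlarging $C$.

For the second part, apply Proposition~\ref{prop:formula} with $N$ and $d'$ in place of $n$ and $d$. Let $L_t(B)$ be $A[W^{(t)}]$ times a scalar that absorbs the factor $(d'!)^Nc^{Nd'}$. Then $\sum_t|\det L_t(B)|^2$ equals $\BL(B,p)^{-2d}$ up to a factor $d^{\poly(N)}$. The $2d$-th root of this factor is at most $e^\eps$ if $d'=\lceil N^{C_2}\eps^{-1}\log(1/\eps)\rceil$ for a large absolute constant $C_2$. This choice gives the stated bounds on $d$ and $R$.
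\end{proof}

\section{Proof of Theorem~\ref{thm:vdW}}

Both parts follow from an estimate of the second moment of the determinant. Theorem~\ref{thm:main} with $\delta=1/2$ bounds it from below. Lemmas~\ref{lem:reduce} and~\ref{lem:moments} bound it from above. Thus, for every $A$,
\begin{equation}\label{eq:second}
d^{-\poly(n)}(d!)^n\capa(A)^d\le\Ex|\det A[G]|^2\le(2d)^{n^2}(d!)^n\capa(A)^d.
\end{equation}
A power of $d$ that grows with $n$ is needed in \eqref{eq:second}. For the doubly stochastic tuples $(I)$ and $(e_ae_b^*/\sqrt n)_{a,b}$, the expectation equals $\prod_{j=0}^{n-1}(d+j)!/j!$ and $(nd)!/n^{nd}$, respectively. For fixed $n$, the ratio of these numbers has order $d^{(n^2-1)/2}$.

\begin{proof}[Proof of Theorem~\ref{thm:vdW}]
The map $T_A\otimes D_d$ is given by the tuple $(d^{-1/2}A_i\otimes e_ae_b^*)_{i,a,b}$. Hence
\[
\QP(T_A\otimes D_d)=d^{-nd}\,\Ex|\det A[G]|^2.
\]
The first part follows from \eqref{eq:second}, $\capa(A)=1$ and Stirling's formula.

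For the second part, mixing is a unitary map that commutes with the left-right action. So we may assume $m\le n^2$. The upper bound is in Lemma~\ref{lem:tensor}. The same lemma and \eqref{eq:second} give
\[
|\Pi_kA^{\otimes k}|^2\ge\frac{\Ex|\det A[G]|^2}{\Ex|\phi_G|^2}\ge d^{-\poly(n)}\,n^k\capa(A)^d=d^{-\poly(n)}\mu(A)^{2k}.\qedhere
\]
\end{proof}

\begin{thebibliography}{CKMYZ26}\small

\bibitem[AGLOW18]{AGLOW18} Z.~Allen-Zhu, A.~Garg, Y.~Li, R.~Oliveira, and A.~Wigderson. Operator scaling via geodesically convex optimization, invariant theory and polynomial identity testing. In \emph{STOC}, 2018.

\bibitem[And79]{Ando79} T.~Ando. Concavity of certain maps on positive definite matrices and applications to Hadamard products. \emph{Linear Algebra Appl.}, 26, 1979.

\bibitem[Bar99]{Bar99} A.~Barvinok. Polynomial time algorithms to approximate permanents and mixed discriminants within a simply exponential factor. \emph{Random Structures Algorithms}, 14, 1999.

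\bibitem[BL76]{BL76} H.~J. Brascamp and E.~H. Lieb. Best constants in Young's inequality, its converse, and its generalization to more than three functions. \emph{Adv. Math.}, 20, 1976.

\bibitem[CD26]{CD26} C.~Chindris and H.~Derksen. Algebraicity of the Brascamp-Lieb constants. arXiv:2603.09057, 2026.

\bibitem[CGH22]{CGH22} N.~Cook, A.~Guionnet, and J.~Husson. Spectrum and pseudospectrum for quadratic polynomials in Ginibre matrices. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 58, 2022.

\bibitem[CKMYZ26]{CKMYZ26} B.~Collins, Y.~Kitagawa, A.~Miyagawa, W.~Yuan, and P.~Zhong. Brown measures and spectral convergence for arbitrary GUE polynomials. arXiv:2611.12785, 2026.

\bibitem[Con89]{Con89} A.~Connes. Compact metric spaces, Fredholm modules, and hyperfiniteness. \emph{Ergodic Theory Dynam. Systems}, 9, 1989.

\bibitem[CW01]{CW01} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.}, 8, 2001.

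\bibitem[DM17]{DM17} H.~Derksen and V.~Makam. Polynomial degree bounds for matrix semi-invariants. \emph{Adv. Math.}, 310, 2017.

\bibitem[FW20]{FW20} C.~Franks and M.~Walter. Minimal length in an orbit closure as a semiclassical limit. arXiv:2004.14872, 2020.

\bibitem[Fyo02]{Fyo02} Y.~V. Fyodorov. Negative moments of characteristic polynomials of random matrices: Ingham-Siegel integral as an alternative to Hubbard-Stratonovich transformation. \emph{Nuclear Phys. B}, 621, 2002.

\bibitem[GGOW18]{GGOW18} A.~Garg, L.~Gurvits, R.~Oliveira, and A.~Wigderson. Algorithmic and optimization aspects of Brascamp-Lieb inequalities, via operator scaling. \emph{Geom. Funct. Anal.}, 28, 2018.

\bibitem[GGOW20]{GGOW20} A.~Garg, L.~Gurvits, R.~Oliveira, and A.~Wigderson. Operator scaling: theory and applications. \emph{Found. Comput. Math.}, 20, 2020.

\bibitem[GL26]{GL26} L.~Gurvits and J.~Leake. Unique minimizers for permanents, mixed discriminants, and log-concave polynomials. arXiv:2609.21083, 2026.

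\bibitem[Gur04]{Gur04} L.~Gurvits. Classical complexity and quantum entanglement. \emph{J. Comput. System Sci.}, 69, 2004.

\bibitem[Gur06]{Gur06} L.~Gurvits. The van der Waerden conjecture for mixed discriminants. \emph{Adv. Math.}, 200, 2006.

\bibitem[Han26]{Han26} Y.~Han. Brown measure convergence for the spectrum of polynomials in Ginibre matrices. arXiv:2606.01664, 2026.

\bibitem[Hig40]{Hig40} G.~Higman. The units of group-rings. \emph{Proc. London Math. Soc.}, 46, 1940.

\bibitem[IQS17]{IQS17} G.~Ivanyos, Y.~Qiao, and K.~V. Subrahmanyam. Non-commutative Edmonds' problem and matrix semi-invariants. \emph{Comput. Complexity}, 26, 2017.

\bibitem[KN79]{KN79} G.~Kempf and L.~Ness. The length of vectors in representation spaces. In \emph{Algebraic Geometry}, Lecture Notes in Math. 732, 1979.

\bibitem[Lie90]{Lieb90} E.~H. Lieb. Gaussian kernels have only Gaussian maximizers. \emph{Invent. Math.}, 102, 1990.

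\bibitem[MS24]{MS24} T.~Mai and R.~Speicher. Fuglede-Kadison determinants of matrix-valued semicircular elements and capacity estimates. arXiv:2406.15922, 2024.

\bibitem[SH15]{SH15} S.~Sra and R.~Hosseini. Conic geometric optimization on the manifold of positive definite matrices. \emph{SIAM J. Optim.}, 25, 2015.

\bibitem[VY18]{VY18} N.~K. Vishnoi and O.~Y\i ld\i z. On geodesically convex formulations for the Brascamp-Lieb constant. arXiv:1804.04051, 2018.

\end{thebibliography}
\end{document}
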